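# On Normalized Radial Basis Function Nets with Monotone Kernels: Lower Bounds, Optimal Rates, and Receptive Field Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Functions of smoothness $q$ on a cube of dimension $d\ge2$ are approximated by normalized radial basis function (RBF) nets with $n$ hidden units. The basis function may be any function comparable to a nonincreasing one, and the output weights are bounded by a sufficiently large fixed power of $n$. For spherical receptive fields, the best possible $L_2$ rate is determined up to logarithmic factors. It is $n^{-q/d}$ when the centers lie in the cube and $n^{-q/(d-1)}$ when they are free. The lower bounds hold even in $L_1$, for every receptive field size. An example shows that the spherical shape cannot be dropped from the hypotheses. For every $k$, and every $d$ sufficiently large in terms of $k$ and $q$, a fixed smooth nonincreasing basis function attains the rate $n^{-q/(d-k)}$ with one elongated receptive field shared by all units.*

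**Keywords**—Normalized radial basis function networks, Lower bounds, Convergence rate, Ridge functions, Receptive field shape.

## 1. INTRODUCTION

A normalized RBF net divides the response of each hidden unit by the total response of all units (Moody & Darken, 1989). Xu, Krzyżak, and Yuille (1994) identified the kernel regression estimator as such a net and deduced upper bounds on the approximation error. For Lipschitz functions of order $q\le1$ and compactly supported kernels, their bound on the unsquared $L_2$ error is $O(n^{-q/(2q+d)})$. They obtained the same expression for integer $q$ with product kernels of order $q$. Their basic assumption on the kernel, condition (8) of their paper, asks for little more than comparability with a nonincreasing radial function. This raises the question of what the best such kernel can achieve.

Much is known for nets without normalization. Standard smooth units give the rate $n^{-q/d}$ (Mhaskar, 1996), and lower bounds of order $(n\log n)^{-q/d}$ hold for particular activation functions (Maiorov & Meir, 2000). For sums of arbitrary ridge or radial functions, the $L_2$ rate on Sobolev classes is $n^{-q/(d-1)}$ (Maiorov, 1999, 2003). Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024) prove the ridge lower bound in $L_1$.

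Neither kind of lower bound answers our question. The first needs an algebraic description of the basis function. The second needs the net to be a sum of its units. Clearing the denominator does not suffice, because the denominator can vary by an arbitrarily large factor over an arbitrarily short distance.

This paper gives three results, all under a bound on the output weights. First, for spherical receptive fields, we prove a lower bound that holds for all basis functions comparable to a nonincreasing one. We know of no earlier bound of this kind for normalized nets. Second, we show that its exponents are attained, both for centers in the input cube and for free centers. Third, we show that in high dimensions an elongated receptive field beats every spherical one by a power of $n$.

Section 2 defines the nets and relates them to ridge functions. Section 3 describes the results informally. Section 4 treats spherical receptive fields, Section 5 treats elongated ones, and Section 6 concludes. All proofs are in the appendix.

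## 2. RBF NETS, RIDGE FUNCTIONS AND THEIR CONNECTIONS

### 2.1. Normalized RBF Networks

Let $d\ge2$ and $U=[0,1]^d$. A *net* is a function

$$F(x)=\frac{\sum_{i=1}^n w_i\,\phi(\|x-c_i\|_\Sigma)}{\sum_{i=1}^n\phi(\|x-c_i\|_\Sigma)},\qquad \|z\|_\Sigma^2=z^T\Sigma^{-1}z, \tag{1}$$

with $w_i\in\mathbb R$, $c_i\in\mathbb R^d$, a positive definite matrix $\Sigma$, and $0/0=0$. Its receptive field is *spherical* if $\Sigma=h^2I$ for some $h>0$.

A Borel function $\phi$ on $[0,\infty)$ is *$\kappa$-admissible* if

$$H\le\phi\le\kappa H \tag{2}$$

for some bounded nonincreasing $H\ge0$. Every radial kernel satisfying condition (8) of Xu et al. is admissible for some $\kappa$. We assume no continuity and no rate of decay.

The *number of shells* of a net is the number of distinct values of $\lfloor\|c_i\|\rfloor$. It is at most $n$, and it is at most $\sqrt d+1$ when the centers lie in $U$. The latter case covers the type-I and type-II nets of Xu et al., whose centers are sample points or cluster means. Their type-0 nets have free centers.

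### 2.2. Ridge Functions and Their Connections to RBF Nets

A *ridge sum of size $(J,B)$*, where $B\ge1$, is a function $G(x)=\sum_{i=1}^Jg_i(a_i\cdot x)$ with $\|a_i\|=1$ and $|g_i|,|g_i'|\le B$ on $[-1,1]$. A unit with a distant center is nearly a ridge function, and units at different distances use different parts of $\phi$. The following lemma adapts the universal activation function of Maiorov and Pinkus (1999).

**LEMMA 1.**

*(A) There is a positive nonincreasing $C^\infty$ function $\phi_*$, constant on $[0,1]$ and bounded by $e^{-r}$, with the following property. Every net with a positive, continuous, nonincreasing basis function is an $L_2(U)$ limit of nets with basis function $\phi_*$, the same weights and centers, and scalar multiples of the same $\Sigma$.*

*(B) Let $G$ be a ridge sum of size $(J,B)$, and let $\Sigma$ and $\delta>0$ be given. There are a continuous nonincreasing $\psi_1:[0,\infty)\to[1,2]$, centers $c_j$, and weights $|w_j|\le8B(J+1)$ such that, for $\|x\|\le1$, all $\|x-c_j\|_\Sigma$ exceed 1 and*

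$$\Big|G(x)-\sum_{j=1}^{2J+1}w_j\psi_1(\|x-c_j\|_\Sigma)\Big|\le\delta .$$

## 3. MAIN RESULTS: HEURISTIC DESCRIPTIONS

### 3.1. Mathematical Terms

Write $q=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. The class $\mathcal C^q$ consists of the functions on $\mathbb R^d$ whose partial derivatives of order at most $r$ are bounded by 1, and whose derivatives of order $r$ are Lipschitz of order $\alpha$ with constant 1. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $U$. The *rate* of a family of nets is the order in $n$ of $\sup_{f\in\mathcal C^q}\inf_F\|F-f\|_2$.

We put $e(u)=e^{2\pi iu}$ and $\mathbb T=\mathbb R/\mathbb Z$. For a finite sum $P=\sum_\xi c_\xi e(\xi\cdot x)$ we write $\|P\|_A=\sum|c_\xi|$.

### 3.2. Main Results

With admissible basis functions and polynomially bounded weights, the results are as follows. The first two rates are optimal up to logarithmic factors.

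| Receptive field | Centers | Rate |
|---|---|---|
| spherical | in $U$ | $n^{-q/d}$ |
| spherical | free | $n^{-q/(d-1)}$ |
| diagonal $\Sigma$, $d\ge d_0(k,q)$ | free | $O(n^{-q/(d-k)})$ |

3.2.1. *The Lower Bound.* Divide $U$ into $s^d$ cubes and give the target a random sign on each. Monotonicity and the spherical shape force the denominator of (1) to be nearly constant on a suitable ball around most points. Averaging the numerator over that ball reveals the sign. The balls can be arbitrarily small, so we move them until their distances to the nearest center take only $O(s)$ values. Up to logarithms, the averages then depend on only $n+\nu s$ real parameters, where $\nu$ is the number of shells. These cannot encode $s^d$ signs when $s$ is large.

3.2.2. *The Effect of Shape.* A receptive field that is narrow in only a few directions is a thin tube. In high dimensions, a small part of the $n$ units can then build a rapidly oscillating denominator in those directions. We use this denominator to suppress the errors made when the target is altered on a small set. The alteration moves the spectrum close to a small number of lines, and each line costs a bounded number of units.

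## 4. CONVERGENCE RATES FOR SPHERICAL RECEPTIVE FIELDS

### 4.1. The Lower Bound

**THEOREM 1.** (Lower bound, spherical fields.) *Let $d\ge2$, $q>0$, and $\kappa\ge1$. There is $c=c(d,q,\kappa)>0$ with the following property. Let $1\le\nu\le n$, $W\ge1$, and $\ell=\log(3nW)$. Then some $f\in\mathcal C^q$ satisfies*

$$\|F-f\|_1\ \ge\ c\,\min\big\{(n\ell)^{-q/d},\ (\nu\ell^4)^{-q/(d-1)}\big\} \tag{3}$$

*for every net $F$ with a $\kappa$-admissible basis function, a spherical receptive field, at most $n$ units, at most $\nu$ shells, and weights $|w_i|\le W$.*

The basis function and the size $h$ may be chosen after $f$ is known. For $W=n^A$ with fixed $A$, the bound has order $(n\log n)^{-q/d}$ for centers in $U$, and order $(n\log^4n)^{-q/(d-1)}$ for free centers. Both exponents persist for $W=\exp(n^{o(1)})$. The bound applies to every training rule that returns such a net, whatever the sample size.

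### 4.2. Attainment of the Exponents

**THEOREM 2.** (Upper bounds, spherical fields.) *Let $d\ge2$ and $q>0$. There is $C=C(d,q)$ such that, for every $f\in\mathcal C^q$ and $n\ge2$, the following nets exist, each with a spherical receptive field and at most $n$ units.*

*(A) A net with $\phi(r)=e^{-r^2}$, centers in $U$, $|w_i|\le C$, and $\|F-f\|_2\le Cn^{-q/d}$.*

*(B) A net with $\phi=\phi_*$, $|w_i|\le n^C$, and $\|F-f\|_2\le Cn^{-q/(d-1)}$.*

These constructions follow familiar lines and are included to show that Theorem 1 is sharp. In particular, with spherical fields, polynomially bounded weights, and centers in $U$, no admissible basis function improves on the Gaussian by more than a logarithmic factor.

## 5. SELECTION OF THE SHAPE OF RECEPTIVE FIELD

Passing from $h^2I$ to a general shared matrix adds only a bounded number of parameters. One might therefore expect Theorem 1 to remain true, but it does not.

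**THEOREM 3.** (Upper bound, elongated fields.) *For every $q>0$ and integer $k\ge1$ there is $d_0(k,q)$ such that the following holds for $d\ge d_0$, with $C=C(d,k,q)$. For every $f\in\mathcal C^q$ and $n\ge2$ there is a net with basis function $\phi_*$, at most $n$ units, weights $|w_i|\le n^C$, and a diagonal $\Sigma$ with at most two distinct eigenvalues, such that*

$$\|F-f\|_2\le Cn^{-q/(d-k)}. \tag{4}$$

For $k\ge2$ this is smaller, by a power of $n$, than the lower bound (3) under the same restriction on the weights. It is also smaller than the optimal rate for unnormalized sums of arbitrary ridge functions. The value of $d_0$ given by the proof is very large.

The proof rests on the following lemma. It thins out a set of frequencies by means of multipliers that are close to 1 outside one small set.

**LEMMA 2.** *Let $p$ be a sufficiently large prime, $b=p^p$, $K=p\lceil2p\log p\rceil$, and $s=b^R$ with $R$ a sufficiently large integer. There are a family $\mathcal P$ of at most $s$ real trigonometric polynomials on $\mathbb T$, a set $E\subset\mathbb T$ of measure at most $s^{-1/p^3}$, and sets of integers $\Xi_0,\dots,\Xi_K\subset[-s^{3/2},s^{3/2}]$ such that:*

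*(A) Each $P\in\mathcal P$ has degree at most $s$, has $\|P\|_A\le s$, and satisfies $|1-P|\le s^{-p^9}$ outside $E$.*

*(B) $\Xi_0=\mathbb Z\cap(-s,s)$ and $|\Xi_K|\le s^{36/p}$.*

*(C) For $l<K$ and $\xi\in\Xi_l$ there is $P\in\mathcal P$ such that each frequency $\lambda$ of $P$ admits an integer $0\le t<b$ with $\xi-\lambda t\in\Xi_{l+1}$.*

Improving a spectrum by a change on a small set is the theme of Menshov's correction theorems. The product construction behind Lemma 2 is inspired by the non-rigidity of Hadamard and Fourier matrices (Alman & Williams, 2017; Dvir & Liu, 2020). Malykhin (2022) applied non-rigidity to approximation problems. Assigning each term to the direction in which it is simplest follows an idea from multiparty communication (Babai, Gál, Kimmel, & Lokam, 2003).

## 6. CONCLUSIONS

For admissible basis functions, spherical receptive fields, and polynomially bounded weights, the exponent $q/(2q+d)$ of Xu et al. can be raised to $q/d$ with centers in the input cube and to $q/(d-1)$ with free centers. It can be raised no further. In sufficiently high dimensions, changing the shape of the receptive field raises it again. The function $\phi_*$ is artificial, and no claim is made about training. It remains open whether the weight bound in Theorem 1 can be removed, and what the exact exponent is for general $\Sigma$.

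## APPENDIX: THE PROOFS OF THEOREMS

We use the inequalities of Hoeffding, Chernoff, Jackson, and Hardy–Littlewood, the Tarski–Seidenberg theorem, and the following bound (Warren, 1968; Pollack & Roy, 1993).

*Sign bound.* Any $M$ real polynomials of degree at most $g$ in $v$ variables realize at most $(8egM)^v$ sign vectors in $\{-1,0,1\}^M$.

The letter $C$ denotes constants that depend only on $d,q,\kappa,k$ and may change from line to line.

### Proof of Lemma 1

(A) Choose nonzero smooth functions $\varphi_j\ge0$ on $[0,\infty)$ that are nonincreasing, compactly supported, and constant near 0. Choose them so that every positive continuous nonincreasing function is the locally uniform limit of a subsequence. Put

$$\phi_*(r)=\sum_{j\ge1}\epsilon_j\varphi_j(h_jr),$$

with positive $h_j$ and $\epsilon_j$ chosen inductively. First take $h_j$ so small that the $j$th term is constant on $[0,j]$ and all earlier terms vanish on $[1/(jh_j),\infty)$. Then take $\epsilon_j$ so small that $\epsilon_j\varphi_j(0)\le2^{-j}\epsilon_i$ for all $i<j$, and the $j$th term and its first $j$ derivatives are bounded by $2^{-j}e^{-r}$.

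The sum has the stated regularity, and

$$|\phi_*(r/h_j)/\epsilon_j-\varphi_j(r)|\le2^{-j}\qquad(r\ge1/j).$$

The factor $\epsilon_j$ cancels in (1). Along a subsequence, the nets with $\phi_*$ and $h_j^2\Sigma$ therefore converge to the given net away from its centers. They are bounded by $\max|w_i|$, so they converge in $L_2$.

(B) Put $v_{2i-1}(u)=g_i(u)-Bu$, $v_{2i}(u)=-Bu$, and $v_{2J+1}=0$ on $[-1,1]$. Extend these functions continuously by constants. Each is nonincreasing and bounded by $2B$. Let $b_{2i-1}=b_{2i}=a_i$ and $b_{2J+1}=a_1$. For $c_j=-\rho_j\Sigma b_j$,

$$\|x-c_j\|_\Sigma^2=\rho_j^2b_j^T\Sigma b_j+2\rho_ju_j(x),\qquad u_j(x)=b_j\cdot x+\frac{\|x\|_\Sigma^2}{2\rho_j}.$$

Take $\rho_1\ll\rho_2\ll\cdots$ so large that the intervals $\rho_j^2b_j^T\Sigma b_j+2\rho_j[-2,2]$ are disjoint, increasing, and to the right of 1. At the radius whose square is $\rho_j^2b_j^T\Sigma b_j+2\rho_ju$, with $|u|\le2$, give $\psi_1$ the value

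$$2-\frac{4Bj-v_j(u)}{B'},\qquad B'=8B(J+1).$$

These values are nonincreasing and lie in $[1,2]$, so they extend to a function $\psi_1$ of the required kind.

Give units $2i-1$ and $2i$ the weights $B'$ and $-B'$. The resulting sum tends uniformly to $G+4BJ$ as $\rho_1\to\infty$. The last unit is constant on the unit ball, and a weight of modulus at most $4BJ$ removes the term $4BJ$. ■

### Proof of Theorem 1

**Step 1: The targets.** For an integer $s$ put $L=\lceil3nWs^{d+q}\rceil$ and $m=\lceil\log L\rceil$. We shall need

$$s^d\ge C_0(nm+\nu sm^4) \tag{A.1}$$

for a large constant $C_0$. This holds for

$$s=\big\lceil C_*\max\{(n\ell)^{1/d},(\nu\ell^4)^{1/(d-1)}\}\big\rceil$$

with $C_*$ large, because then $m\le C\ell\log C_*$.

Divide $U$ into $s^d$ equal cubes $Q$, and let $\frac12Q$ be the concentric cube of half the side. Put $\epsilon=c_0s^{-q}$ with $c_0$ small. For each sign vector $\sigma=(\sigma_Q)$, a sum of disjoint smooth bumps gives $f_\sigma\in\mathcal C^q$ with $f_\sigma=\sigma_Q\epsilon$ on $\frac12Q$.

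We shall construct a set $\mathcal S\subset\{-1,0,1\}^{s^d}$, independent of the net and of $\phi$, with

$$\log|\mathcal S|\le C(nm+\nu sm^4). \tag{A.2}$$

It will have the following property, for a small constant $c_1$. If $\|F-f_\sigma\|_1\le c_1\epsilon$ for some net allowed by the theorem, then $\sigma$ agrees with a member of $\mathcal S$ in at least three quarters of its entries.

By Hoeffding's inequality, a uniformly random $\sigma$ has such an agreement with probability at most $|\mathcal S|e^{-s^d/8}$. This is less than 1 by (A.1), which proves (3).

Fix such an $F$ and $\sigma$, and absorb $h$ into $\phi$ and $H$. Let $N$ and $D$ be the numerator and denominator of $F$. Put

$$r_i(x)=\|x-c_i\|,\qquad\rho=\min_ir_i,\qquad\bar D=\sum_iH(r_i),$$

so that $\bar D\le D\le\kappa\bar D$.

**Step 2: The denominator is usually nearly constant on a ball.** Let $\Delta=1/(16s)$. Let $\Gamma=C_1m^2$, where $C_1\ge2\sqrt d$ will be a large constant. When $H(t)>0$, define

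$$\Theta(t)=\sup\{u\in[0,\Delta]:H(t+u)\ge H(t)/L\},\qquad\theta(x)=\Theta(\rho(x))/\Gamma .$$

Call $x$ *regular* if $H(\rho(x))>0$, $\theta(x)>0$, and

$$|\bar D(y)-\bar D(x)|\le\bar D(x)/2\qquad\text{whenever }\|y-x\|\le\theta(x).$$

Call $Q$ *clear* if no center lies within $2d/s$ of it. At most $Cn$ cubes are not clear. We claim that, for a clear cube,

$$\big|\{x\in\tfrac12Q:\ H(\rho(x))>0,\ x\text{ not regular}\}\big|\le Cm^2\Gamma^{-1}s^{-d}. \tag{A.3}$$

The function $\Theta$ vanishes only at discontinuities of $H$, and the level sets of $\rho$ are null. We may therefore ignore points with $\theta(x)=0$.

On $Q$, each unit vector $\nabla r_i$ varies by at most $a=1/(2\sqrt d)$. So we can assign to unit $i$ one of the $2d$ signed coordinate vectors $v$ with $v\cdot\nabla r_i\ge a$ on $Q$. Let $D_v$ be the sum of $H(r_i)$ over the units assigned to $v$. It is nonincreasing along $v$ in $Q$. For $x\in\frac12Q$, $\|y-x\|\le\theta(x)$, and $\theta(x)/a\le u\le\Delta$, we have

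$$D_v(x+uv)\le D_v(y)\le D_v(x-uv).$$

Say that $x$ has class $j$ if $2^j<H(\rho(x))\le2^{j+1}$. Then $2^j<\bar D(x)\le n2^{j+1}$. Let $\Theta_j$ be the supremum of $\Theta(\rho(x))$ over the points of $Q$ of class $j$, and put $u_j=\Theta_j/(a\Gamma)\le\Delta$. An irregular $x\in\frac12Q$ of class $j$ satisfies

$$D_v(x-u_jv)-D_v(x+u_jv)>\bar D(x)/(4d)$$

for some $v$. Put $G=\log(2^j+\min\{D_v,n2^{j+2}\})$. Since $D_v(x+u_jv)\le\bar D(x)$, it follows that

$$G(x-u_jv)-G(x+u_jv)\ge\log\big(1+1/(8d)\big).$$

The function $G$ is nonincreasing along $v$, with oscillation at most $\log(1+4n)$. Hence the left side is nonnegative, and its integral along any segment of $\frac12Q$ parallel to $v$ is at most $2u_j\log(1+4n)$. The irregular points of class $j$ thus have measure at most $Cm\Theta_j\Gamma^{-1}s^{1-d}$.

For each class that occurs, choose a point of that class whose value $t_j$ of $\rho$ has $\Theta(t_j)\ge\Theta_j/2$. On $[t_j,t_j+\Theta(t_j))$ we have $2^j/L<H\le2^{j+1}$. These intervals therefore overlap at most $Cm$ times. All of them lie in one interval of length $\sqrt d/s+\Delta$. So $\sum_j\Theta_j\le Cm/s$, and (A.3) follows.

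**Step 3: Test points.** Draw $z$ uniformly from $[-1/(8s),1/(8s)]^d$ and, independently, $\zeta$ uniformly from $[0,\Delta)$. For a clear cube make the following definitions:

- $y_Q$ is the midpoint of $Q$ plus $z$.
- $t_Q$ is the largest point of $\zeta+\Delta\mathbb Z$ not exceeding $\rho(y_Q)$.
- $x_Q$ is obtained by moving $y_Q$ the distance $\rho(y_Q)-t_Q$ toward its nearest center, with ties broken by index.

Then $\rho(x_Q)=t_Q$, and the ball of radius $\Delta$ about $x_Q$ lies in $\frac12Q$.

Given $z$, the distance moved is uniform on $[0,\Delta)$. Motion by a fixed distance $u<\Delta$ is injective on the open Voronoi cells and keeps each point in its cell. Its Jacobian on $Q$ is $(1-u/\rho)^{d-1}\ge2^{1-d}$. Hence $x_Q$ has a density bounded by $Cs^d$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|F-f_\sigma|1_U$. The set $\{\mathcal M>\epsilon/(6\kappa)\}$ has measure at most $Cc_1$. Where $H(\rho)=0$ we have $F=0$, so such points occupy measure at most $c_1$ in $\bigcup\frac12Q$.

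Call $Q$ *good* if it is clear, $x_Q$ is regular, and $\mathcal M(x_Q)\le\epsilon/(6\kappa)$. By (A.3), the expected fraction of cubes that are not good is at most

$$C(ns^{-d}+1/C_1+c_1).$$

Choose the constants to make this at most $1/4$. Fix $z$ and $\zeta$ for which at least three quarters of the cubes are good.

**Step 4: Averages that reveal the signs.** Let $\omega$ be the convolution of $m+2$ uniform densities on the ball of radius $1/(2m+4)$. It is a radially nonincreasing probability density supported in the ball of radius $1/2$. Placing derivatives on different factors gives $\int|\partial_1^j\omega|\le(Cm)^j$ for $j\le m$.

Let $Q$ be good, and write $\theta=\theta(x_Q)$ and $\bar D_Q=\bar D(x_Q)$. With $e_1$ the first coordinate vector, put

$$\Phi_\theta(r)=\int\phi(\|re_1+\theta y\|)\,\omega(y)\,dy,$$

$$V_Q=\int N(x_Q+\theta y)\,\omega(y)\,dy=\sum_iw_i\Phi_\theta(r_i(x_Q)).$$

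On the region of integration, $N=FD$, $f_\sigma=\sigma_Q\epsilon$, and $\bar D_Q/2\le D\le3\kappa\bar D_Q/2$. The $\omega$-average of $|F-f_\sigma|$ is at most $\mathcal M(x_Q)$. Therefore

$$\sigma_QV_Q\ge\epsilon\bar D_Q/4. \tag{A.4}$$

Regularity also gives $H(r_i(x_Q)-\theta)\le3\bar D_Q/2$. Consequently

$$|\Phi_\theta^{(j)}(r)|\le C\bar D_Q(Cm/\theta)^j\qquad(|r-r_i(x_Q)|\le\theta/2,\ j\le m). \tag{A.5}$$

Since $\rho$ is 1-Lipschitz, the numbers $t_Q$ lie among $Cs$ consecutive points of $\zeta+\Delta\mathbb Z$, which we call *levels*. Introduce two kinds of *windows*, each with a scale:

- For each value $j$ of $\lfloor\|c_i\|\rfloor$, take $[j-\sqrt d,\ j+1+\sqrt d)$, with scale $\Delta/\Gamma$.
- For each level $t$ with $H(t)>0$ and $0<\Theta(t)<\Delta$, take $[t,\ t+2\Theta(t))$, with scale $\Theta(t)/\Gamma$.

Cover each window by consecutive *pieces* whose length is $c_2$ times its scale, where $c_2\le1/2$ is a small constant. There are at most $C\nu s\Gamma$ pieces.

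If $\Theta(t_Q)=\Delta$, locate $r_i(x_Q)$ in the window of the shell of $c_i$. If $\Theta(t_Q)<\Delta$, locate it in the window of $t_Q$ when possible, and otherwise *drop* unit $i$ at $Q$. In both cases the window has scale $\theta$. A dropped unit has $r_i(x_Q)\ge t_Q+2\Theta(t_Q)$, so

$$\Phi_\theta(r_i(x_Q))\le\kappa H(t_Q)/L\le\kappa\bar D_Q/L .$$

Cut each piece into $L$ equal parts. For each remaining unit, round $r_i(x_Q)$ down to the left end of its part. By (A.5), this changes $\Phi_\theta$ by at most $Cm\bar D_Q/L$. Then replace $\Phi_\theta$ by its Taylor polynomial of degree $m-1$ at the left end of the piece. For small $c_2$, the error is at most

$$C\bar D_Q(Cmc_2)^m/m!\le C\bar D_Q/L .$$

The resulting approximation $\tilde V_Q$ satisfies

$$|\tilde V_Q-V_Q|\le CnWm\bar D_Q/L\le Cms^{-d-q}\bar D_Q<\epsilon\bar D_Q/4$$

by (A.1). By (A.4), $\tilde V_Q$ has sign $\sigma_Q$ for every good cube.

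**Step 5: Counting.** Apply the rules of Step 4 to every cube. Drop all units if the cube is not clear, or if $H(t_Q)=0$ or $\Theta(t_Q)=0$. Form a *table* that records, for each pair $(Q,i)$, either that the unit is dropped or the indices of its piece and part.

To count the tables, first fix the number of units, the partition of the units into shells, and the type of each level. The three types are $\Theta=\Delta$, $0<\Theta<\Delta$, and neither. There are at most $L^{C(n+s)}$ choices.

The table is then determined by $O(n+s)$ real parameters: the centers, $z$, the lowest level, the values $\Theta(t)$ at the levels, and the shell radii. It depends on them only through the truth values of at most $L^C$ conditions of the forms

$$\operatorname{dist}(c_i,Q)\le2d/s,\qquad\|y_Q-c_i\|\le\|y_Q-c_j\|,\qquad\|y_Q-c_j\|<u,$$

$$\Big\|c_j+t\,\frac{y_Q-c_j}{\|y_Q-c_j\|}-c_i\Big\|<u .$$

Here $t$ is a level, and $u$ is a level or an endpoint of a window or part. All of $y_Q,t,u$ are affine functions of the parameters, taken from a fixed list. By the Tarski–Seidenberg theorem, each condition is a Boolean combination of at most $C$ polynomial sign conditions of degree at most $C$. The sign bound gives at most $L^{C(n+s)}$ tables.

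For a fixed table, the numbers $\tilde V_Q$ are fixed bilinear forms in the weights and the Taylor coefficients, the latter normalized by the lengths of the pieces. There are at most $n+C\nu s\Gamma m$ such variables. The sign bound gives at most $L^{C(n+\nu sm^3)}$ sign vectors for each table. Let $\mathcal S$ be their union over all tables. It satisfies (A.2) and has the property required in Step 1. ■

### Proof of Theorem 2

(A) Let $r=\lceil q\rceil-1$, and divide $U$ into $s^d$ cubes. For each midpoint $y$, use the centers $y+h^2\beta/2$ with $\beta\in\{0,\dots,r\}^d$. They lie in $U$ for small $h$. As $h\to0$, the net converges inside the cube of $y$ to

$$\frac{\sum_\beta w_{y,\beta}e^{\beta\cdot(x-y)}}{Z(x-y)},\qquad Z(z)=\sum_\beta e^{\beta\cdot z}.$$

The Vandermonde matrix is invertible, so bounded weights can match the Taylor polynomial of degree $r$ of $f(x)Z(x-y)$ at $y$. The limit then differs from $f$ by $O(s^{-q})$. Apply bounded convergence with $s$ of order $n^{1/d}$.

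(B) We begin with two reductions that also serve for Theorem 3.

*Trigonometric targets.* After a dilation we may take $U=[0,1/(2d)]^d$. By a smooth cutoff and Jackson's theorem, we may replace $f$, at a uniform cost $Cs^{-q}$, by a real 1-periodic trigonometric polynomial. It has degree less than $s$ in each variable and satisfies $|f|\le C$.

*Assembly.* Put $\psi_0(r)=\min\{1,(2-2r)_+\}$. Suppose that $n'$ centers satisfy

$$\sum_{i=1}^{n'}\psi_0(\|x-c_i\|_\Sigma)=M\,D(x)\,(1+O(s^{-q}))\quad\text{on }U, \tag{A.6}$$

with a constant $M\ge1$ and a function $D\ge1$. Let $G$ be a ridge sum of size $(J,B)$ with $|G/D|\le C$ on $U$. Put $\tau=s^{-q}/(n'+2J+1)$ and use the basis function $\psi_0+\tau\psi_1$.

Give the $n'$ units weight zero. Add the units of Lemma 1(B), with $\delta=s^{-q}$ and weights multiplied by $M/\tau$. The numerator is $M(G+O(s^{-q}))$, and the denominator is $MD(1+O(s^{-q}))$. By Lemma 1(A), some net with basis function $\phi_*$ and $n'+2J+1$ units is within $Cs^{-q}$ of $G/D$ in $L_2$. If $n',M,J,B\le s^C$, its weights are bounded by a fixed power of $s$.

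To prove (B), write each frequency of $f$ as $\lambda a$, where $|\lambda|<s$, one coordinate of $a$ equals 1, and the others lie in $[-1,1]$. Interpolate $a\mapsto e(\lambda a\cdot x)$ at $20s$ Chebyshev nodes in each of these other coordinates. The error is exponentially small in $s$, uniformly on $U$. The univariate Lagrange polynomials are bounded by 2.

Taking real parts, we find that $f$ is within $Cs^{-q}$ of a ridge sum of size $(d(20s)^{d-1},s^C)$. Apply the assembly with $\Sigma=I$, $M=D=1$, and one center at the origin. ■

### Proof of Lemma 2

Let $\mathcal K_m(u)$ be the multiple of $\cos^{2m}\pi u$ with integral 1 on $\mathbb T$. It has degree $m$, and

$$0\le\mathcal K_m(u)\le(2m+1)\exp\big(-4m\operatorname{dist}(u,\mathbb Z)^2\big). \tag{A.7}$$

Take $m=p^{14}$ and

$$\beta(u)=p\int_{-1/(2p)}^{1/(2p)}\mathcal K_m(u-y)\,dy .$$

Then $0\le\beta\le p$, and the Fourier coefficients of $\beta$ have modulus at most 1. The polynomial $1-\beta$ has no frequency divisible by $p$. When $\operatorname{dist}(u,\mathbb Z)\ge1/p$, we have $\beta(u)\le\eta=(2m+1)e^{-p^{12}}$.

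Put $\beta_j(u)=\beta(b^ju)$ for $0\le j<R$. Let $E$ be the set where more than $4R/p$ of the numbers $b^ju$ are within $1/p$ of an integer. These $R$ events depend on distinct base-$p$ digits of $u$, so they are independent, each with probability $2/p$. Chernoff's inequality gives

$$|E|\le e^{-2R/(3p)}\le s^{-1/p^3}.$$

For $O\subset\{0,\dots,R-1\}$ with $|O|>10R/p$, define

$$P_O=\sum_{A\subset O,\ |A|\ge|O|/2}\ \prod_{j\in A}(1-\beta_j)\prod_{j\in O\setminus A}\beta_j . \tag{A.8}$$

Put $P_O=1$ for smaller $O$, and let $\mathcal P$ consist of all the $P_O$.

The sum in (A.8), taken over all subsets $A$, equals 1. Each omitted term has more than $5R/p$ factors $\beta_j$. Outside $E$, more than $R/p$ of these factors are at most $\eta$. Hence, outside $E$,

$$|1-P_O|\le(2p)^R\eta^{R/p}\le s^{-p^9}.$$

Also $\|P_O\|_A\le(4m+1)^R\le s$, and the degree is at most $m\sum_jb^j\le s$. This proves (A).

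For $z\in\mathbb Z^R$ write $\langle z\rangle=\sum_jz_jb^j$. Each frequency of a polynomial (A.8) has the form $\langle\lambda\rangle$, where $\lambda$ is supported in $O$ and $|\lambda_j|\le m$. Moreover, at least $|O|/2$ entries of $\lambda$ are not divisible by $p$.

Start with all vectors $z$ having $|z_j|<b$. Their values $\langle z\rangle$ form $\Xi_0$. For $i=0,\dots,p-1$ in turn, perform the following step $T=\lceil2p\log p\rceil$ times.

Given $z$, let $O$ be the set of $j$ for which the digit $\lfloor z_j/p^i\rfloor\bmod p$ is nonzero. If $|O|\le10R/p$, keep $z$. Otherwise consider each $\lambda$ arising from $P_O$. By the pigeonhole principle, some $a\in\{0,\dots,p-1\}$ satisfies

$$a\lambda_j\equiv\lfloor z_j/p^i\rfloor\pmod p$$

for at least $|O|/(2p)$ indices $j\in O$. Declare $z-ap^i\lambda$ a successor of $z$.

This step leaves the lower digits and the entries outside $O$ unchanged. It multiplies the size of $O$ by at most $1-1/(2p)$. Let $\Xi_l$ be the set of values $\langle z\rangle$ reachable after $l$ steps. Then (C) holds, with $t=ap^i$, or with $t=0$ when $z$ is kept.

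At all times $|z_j|\le(1+Tm)b$. This gives $\Xi_l\subset[-s^{3/2},s^{3/2}]$, and it leaves at most $p^{16}$ values for each $\lfloor z_j/b\rfloor$.

Since $(1-1/(2p))^T\le1/p$, each of the $p$ digit positions ends with at most $10R/p$ nonzero entries. Each position therefore has at most $(ep^2/10)^{10R/p}\le p^{20R/p}$ patterns. Thus

$$|\Xi_K|\le p^{16R}p^{20R}=s^{36/p}.\qquad■$$

### Proof of Theorem 3

Since $k$ is arbitrary, it suffices to obtain the rate $n^{-q/(d-k+1)}$. Write $x=(x',x'')$ with $x'\in\mathbb R^k$. Fix a prime $p\ge\max\{144k,2q\}$ that is large enough for Lemma 2 and for $kK+1\le p^3$. This choice does not depend on $d$. Let $s=b^R$ with $R$ large. By the first reduction in the proof of Theorem 2(B), we may assume that

$$f(x)=\sum_{\xi\in\Xi_0^k}f_\xi(x'')\,e(\xi\cdot x'),\qquad|f|\le C,\quad|f_\xi|\le C .$$

Apply Lemma 2 to the $k$ coordinates in turn. We obtain a chain of $kK+1$ subsets of $\mathbb Z^k$, beginning with $\Xi_0^k$ and ending with a set of at most $s^{1/4}$ elements. Each step satisfies (C), with $t$ ranging over $b$ multiples of one coordinate vector.

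Add to $\mathcal P$ the polynomial $P_*=1-\mathcal K_{\lfloor s^{1/4}\rfloor}$, which has no constant term. Add to $E$ the points within $s^{-1/10}$ of an integer. By (A.7), property (A) persists, and now $|E|\le2s^{-1/p^3}$. Put

$$\chi=s^{p^4}\sum_{P\in\mathcal P}(1-P)^2 .$$

This nonnegative trigonometric polynomial has degree at most $2s$. It satisfies

$$\|\chi\|_A\le s^{p^4+4},\qquad\chi\le s^{p^4+4-2p^9}\ \text{ outside }E. \tag{A.9}$$

**Step 1: One round.** Let $\Lambda=s^5$. A *round* starts from a vector $a\in\mathbb R^k$ with $\|a\|\ge1$. It uses a tree of depth $kK$ in which the children $vt$ of a vertex $v$ are labelled by the $b$ vectors $t$ of the corresponding step. The size of the tree does not depend on $R$. Set

$$a_{\rm root}=a,\qquad a_{vt}=\Lambda a_v+t,\qquad\theta_v=\Lambda a_v\cdot x'+\omega_v,$$

where the $\omega_v$ are independent and uniform on $\mathbb T$.

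Place each term $f_\xi(x'')e(\xi\cdot x')$ at the root, with *offset* $\xi$. At an internal vertex $v$, multiply a term with offset $\xi$ by $P(\theta_v)$, where $P$ is given by (C), and expand. Send the part belonging to the frequency $\lambda$ of $P$ to the child $vt$ given by (C), with offset $\xi-\lambda t$. At a leaf $v$, multiply each term by $P_*(\theta_v)$. Let $\tilde f$ be the real part of the sum of the final terms.

The supremum norms of all terms arriving at all vertices add up to at most $Cs^{k+kK}$. Each multiplication changes a term by at most its modulus times $s^{-p^4/2}\chi(\theta_v)^{1/2}$. Therefore

$$|\tilde f-f|\le s^{-p}\Big(1+\sum_v\chi(\theta_v)\Big). \tag{A.10}$$

**Step 2: Repeating the round where it fails.** Begin with one round in generation 0, with $a=e_1$ and *mass* $\Omega=1$. For each round of generation less than $p^4$, and each of its vertices $v$, start a round of the next generation. Give it the vector $\Lambda a_v$, the mass $\Omega\chi(\theta_v)$, and new independent phases. The total number of rounds does not depend on $R$.

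Let $D$ be the sum of all masses, and let $D_{\rm last}$ be the sum over generation $p^4$. Let $N=\sum\Omega\tilde f$, summed over the earlier generations. Then $D$ depends only on $x'$, and $D\ge1$. Multiplying (A.10) by the masses and summing gives

$$|N-fD|\le2s^{-p}D+CD_{\rm last}.$$

In particular, $|N/D|\le C$.

For fixed $x$, the numbers $\theta_v$ are independent and uniform modulo 1. A mass in the last generation is a product of $p^4$ factors $\chi(\theta_v)$. By (A.9), it is at most $s^{-p}$ unless all $p^4$ arguments lie in $E$. That event has probability at most $Cs^{-p}$. Hence the expectation of $\|N/D-f\|_2^2$ is at most $Cs^{-p}$. Fix the phases so that

$$\|N/D-f\|_2\le Cs^{-q}. \tag{A.11}$$

**Step 3: The spectrum of $N$ lies near few lines.** Regard $\mathbb R^k$ as a subspace of $\mathbb R^d$. Say that a frequency is *attached to $a$ with offset $\xi$* if it equals $\mu a+\xi+\zeta$ with $|\mu|\le3s$. We call $\zeta$ the drift and bound it below. For $|\lambda|\le2s$ and $\|t\|\le s^2$,

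$$\mu a+\xi+\lambda\Lambda a=\Big(\lambda+\frac\mu\Lambda\Big)(\Lambda a+t)+(\xi-\lambda t)-\frac{\mu t}{\Lambda}. \tag{A.12}$$

So adding $\lambda\Lambda a$ gives a frequency attached to $\Lambda a+t$ with offset $\xi-\lambda t$. The drift changes by at most $3s^{-2}$. We use (A.12) a bounded number of times along any chain of rounds, so all drifts stay below $1/s$.

Suppose that the frequencies of a mass $\Omega$ are attached to the root vector of its round with offset 0. Taking $\lambda=0$ in (A.12) attaches them to every $a_v$ of that round with offset 0. Taking $t=0$ then attaches those of $\Omega\chi(\theta_v)$ to $\Lambda a_v$ with offset 0. By induction, the supposition holds in every round.

In the same way, the $x'$-frequencies of $\Omega$ times a term arriving at $v$ are attached to $a_v$ with the offset of that term.

At a leaf $v$, include an $x''$-frequency $\xi''$ in the offset, which becomes $(\xi,\xi'')$. Multiplication by $P_*(\theta_v)$ adds $\lambda\Lambda a_v$ with $0<|\lambda|\le s^{1/4}$. Apply (A.12) with $t=(\xi,\xi'')/\lambda$. The new offset is zero, so the frequency is within $1/s$ of the line spanned by $\Lambda a_v+t$.

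These lines are indexed by $v,\lambda,\xi,\xi''$. There are at most $Cs^{d-k+1/2}$ of them. Every frequency of $N$ therefore has the form

$$\gamma a+\zeta,\qquad1\le|\gamma|\le s^C,\quad\|\zeta\|\le1/s,$$

where $a$ is one of $Cs^{d-k+1/2}$ unit vectors. The lower bound on $|\gamma|$ holds because $\lambda\ne0$ and $\|a_v\|\ge1$. We also have $\|N\|_A\le s^C$.

**Step 4: The numerator as a ridge sum.** In each term $e(\gamma a\cdot x)e(\zeta\cdot x)$, replace the second factor by its Taylor polynomial of degree $m$. In that polynomial, replace each $x_j$ by

$$\frac{e(\gamma\tau x_j)-1}{2\pi i\gamma\tau}=x_j+O(|\gamma|\tau).$$

Take $m$ to be a sufficiently large constant and $\tau$ a sufficiently large fixed negative power of $s$. Then the total error in $N$ is at most $s^{-q}$ on $U$.

After expansion, only the directions $a+\tau\alpha$ with $\alpha\in\{0,\dots,m\}^d$ occur. These do not depend on $\gamma$, and all coefficients are bounded by a fixed power of $s$. Taking real parts gives a ridge sum $G$ of size $(Cs^{d-k+1/2},s^C)$ with $|G-N|\le s^{-q}$ on $U$.

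**Step 5: The denominator from thin tubes.** By (A.9), $\|D\|_A\le Cs^{p^8+4p^4}$. At most $p^7$ multiplications by $\Lambda$ occur along a chain, so the frequencies of $D$ have norm at most $s^{7p^7}$. Hence $D$ and its Lipschitz constant are bounded by $S=s^{p^9}$. This exponent does not depend on $d$.

Let $h=S^{-2}$ and $\Sigma=\operatorname{diag}(h^2I_k,\ h'^2I_{d-k})$. At each point $(c',0)$ with $c'\in S^{-3}\mathbb Z^k\cap[-1,1]^k$, place $\lfloor SD(c')\rfloor$ centers. This uses $n'\le CS^{3k+2}$ units.

For $\|x'-c'\|\le h$ we have $\lfloor SD(c')\rfloor=SD(x')(1+O(1/S))$. Also $\psi_0$ is Lipschitz, and the grid spacing is $h/S$. Comparison with a Riemann sum shows that, for $h'$ large enough, (A.6) holds with

$$M=S^{k+1}\int_{\mathbb R^k}\psi_0(\|y\|)\,dy .$$

Suppose that $d\ge k+(3k+2)p^9$. The assembly and (A.11) give a net with basis function $\phi_*$, at most $s^{d-k+1}$ units, weights at most $s^C$, and error at most $Cs^{-q}$.

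For large $n$, take the largest $s=b^R$ with $s^{d-k+1}\le n$. Since $b$ does not depend on $n$, the error is at most $Cn^{-q/(d-k+1)}$. The remaining values of $n$ are covered by enlarging $C$. ■
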